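# A Short Analysis of the Graphical Model Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network whose variables take many values can be stored compactly by replacing each table of counts with a count-min (CM) sketch. Kveton et al. proved that the resulting estimator, GMFactorSketch, approximates the maximum-likelihood estimate multiplicatively. We give a simpler, self-contained proof of their theorem. We condition on failure, and two applications of Jensen's inequality show that failure is rare. The proof needs no tail bound for individual sketches, no error analysis of conditional probabilities, and no union bound over the variables. It also gives more: the number of hash functions per sketch need not grow with the number of variables $K$, and the space bounds of the two other estimators of Kveton et al. improve by a factor of $K$.

## 1 Introduction

Text corpora and web logs are streams of records whose fields range over very large sets, such as words or page names. A Bayesian network expresses the probability of a record through the frequencies of small groups of fields. Even for pairs of fields, the tables of these frequencies may be too large to keep.

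The count-min (CM) sketch [3] compresses such a table to $d$ rows of $m$ counters. GMFactorSketch keeps one CM sketch per table and substitutes the sketched frequencies into the maximum-likelihood estimate (MLE). The main theorem of Kveton et al. [4, Theorem 4] bounds its multiplicative error on a network of $K$ variables, with probability at least $1-\delta$, when $d\ge\log(2K/\delta)$.

We contribute three things. First, we prove this theorem from the definition of the sketch by two short chains of inequalities. The idea is that conditioning on an event that is not rare leaves the mean error of every sketch small. The event that a product of sketches has a large error must therefore be rare. Second, the same proof shows that $d\ge\log(2/\delta)$ suffices. Third, it covers the two other estimators in [4], GMHash and GMSketch, and lowers their space bounds from cubic to quadratic in $K$.

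The estimator goes back to Matusevych et al. [6], and the proof in [4] is the only published proof of its guarantee that we know. The closest later analysis is that of Zhang et al. [8], who maintain a Bayesian network with distributed counters. As they do, we treat the product of numerators and the product of denominators separately. Their analysis uses either a union bound or the variances of independent unbiased counters, whereas our factors are biased and may be dependent. CM sketches have also been studied in naive Bayes classifiers [2] and in Markov chain inference [7]. Our tools have precedents too. The bound on the mean error of one row is due to Cormode and Muthukrishnan [3]. Larsen et al. [5] bound higher moments of a median of rows by lower moments of one row, and we use an elementary analogue for the minimum. Bounding a quantile by the largest conditional mean over events that are not rare is the idea behind the *worst conditional expectation* of Artzner et al. [1].

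Throughout, $[K]=\{1,\dots,K\}$, logarithms are natural, and $\delta\in(0,1)$. The stream and the query are fixed, so all probabilities refer to the choice of hash functions.

## 2 Background

We recall the data structure and the quantity that it is used to estimate.

### 2.1 Count-Min Sketch

Consider a stream of keys $z_1,\dots,z_n$. A CM sketch draws $d$ hash functions $h^1,\dots,h^d$ with range $[m]$, independently of one another. Each satisfies $\Pr(h^i(z)=h^i(z'))\le 1/m$ for $z\ne z'$, as a function from a pairwise-independent family does. Row $i$ of the sketch counts the keys that $h^i$ sends to each bin. The frequency of a key $z$, its estimate from row $i$, and its *CM estimate* are

$$
f=\frac{|\{t: z_t=z\}|}{n},\qquad
\hat f^{\,i}=\frac{|\{t: h^i(z_t)=h^i(z)\}|}{n},\qquad
\hat f=\min_{i\in[d]}\hat f^{\,i}.
$$

Every row counts every occurrence of $z$, so $\hat f\ge f$ always.

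### 2.2 Bayesian Networks

Let $\mathcal G$ be a tree on variables $X_1,\dots,X_K$, rooted at $X_1$, in which $X_k$ has parent $X_{\mathsf{pa}(k)}$ for $k\ge2$. Fix a stream of $n$ records in $[M]^K$ and a query $x\in[M]^K$. We need the following frequencies in the stream:

- $p_1$ is the frequency of $X_1=x_1$;
- $p_k$, for $k\ge2$, is the frequency of $(X_k,X_{\mathsf{pa}(k)})=(x_k,x_{\mathsf{pa}(k)})$;
- $q_k$, for $k\ge2$, is the frequency of $X_{\mathsf{pa}(k)}=x_{\mathsf{pa}(k)}$.

Then $q_k\ge p_k$, and the MLE of the probability of $x$ under $\mathcal G$ is

$$
\bar P(x)=\frac{p_1p_2\cdots p_K}{q_2\cdots q_K}. \tag{1}
$$

The error terms in [4] are defined when all $p_k>0$, and we assume this throughout.

## 3 Model

Each variable and each variable-parent pair has a CM sketch with $d$ rows and $m$ bins. We write $\hat p_k$ and $\hat q_k$ for the CM estimates of $p_k$ and $q_k$. Each sketch on its own is as in Section 2.1. This is the hypothesis under which [4] applies the CM guarantee to its "random and pairwise-independent" hashes. Different sketches may depend on each other arbitrarily. In particular, they may share hash functions, and siblings may use the same sketch of their parent.

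For $\tau>0$, let

$$
L(\tau)=\prod_{k=1}^K\Big(1+\frac{\tau}{p_k}\Big).
$$

We call an estimate $\hat P(x)$ *$\tau$-accurate* if

$$
\bar P(x)/L(\tau)\;\le\;\hat P(x)\;\le\;\bar P(x)\,L(\tau). \tag{2}
$$

Write $a_+=\max\{a,0\}$. Since $1/(1+\varepsilon)\ge(1-\varepsilon)_+$ for $\varepsilon\ge0$, a $\tau$-accurate estimate satisfies

$$
\bar P(x)\prod_{k=1}^K(1-\varepsilon_k)_+\;\le\;\hat P(x)\;\le\;\bar P(x)\prod_{k=1}^K(1+\varepsilon_k) \tag{3}
$$

for any $\varepsilon_k\ge\tau/p_k$.

The guarantees in [4] have the form (3), printed without the positive parts. The two forms agree when all $\varepsilon_k\le1$. Outside this range the positive parts are needed. For example, let $K=2$ and $m=1$, and let every record equal $x$. Then $\hat P(x)=\bar P(x)=1$, while the printed lower bound of [4, Theorem 4] is $(1-e)^2>1$.

## 4 Summary of Main Results

The theorem that we reprove is the following.

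**Theorem 1 (Kveton et al. [4, Theorem 4]).** *If $d\ge\log(2K/\delta)$, then with probability at least $1-\delta$ the output of GMFactorSketch satisfies (3) with $\varepsilon_k=e/(p_km)$.*

It is a special case of Theorem 2 below, which holds for every $d\ge1$. The case $d=1$ gives the guarantee for GMHash, and taking a median gives the one for GMSketch.

To compare space bounds, let $\Delta=\min_kp_k$. If $\tau\le\Delta/K$, then $L(\tau)\le(1+1/K)^K\le e$. All three estimators store $O(Kmd)$ counters. For $\delta\le1/2$, the following space therefore suffices to approximate $\bar P(x)$ within a constant factor with probability at least $1-\delta$.

| Estimator | Bound in [4] | This paper |
|---|---|---|
| GMFactorSketch | $O(K^2\log(K/\delta)/\Delta)$ | $O(K^2\log(1/\delta)/\Delta)$ |
| GMHash | $O(K^3/(\delta\Delta))$ | $O(K^2/(\delta\Delta))$ |
| GMSketch | $O(K^3\log(1/\delta)/\Delta)$ | $O(K^2\log(1/\delta)/\Delta)$ |

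The proofs use the graph only through (1) and the inequalities $q_k\ge p_k$. They apply to any Bayesian network, with tuples of parents as keys and no denominator for a variable without parents.

## 5 Algorithms and Analysis

The three algorithms are those of [4], unchanged. We begin with GMFactorSketch because the other two guarantees follow from its analysis.

### 5.1 Algorithm GMFactorSketch

This algorithm evaluates (1) on the CM estimates:

$$
\hat P(x)=\frac{\hat p_1\hat p_2\cdots\hat p_K}{\hat q_2\cdots\hat q_K}. \tag{4}
$$

**Theorem 2.** *Let $m,d\ge1$ and $\tau\ge(2/\delta)^{1/d}/m$. Then the estimate (4) is $\tau$-accurate with probability at least $1-\delta$.*

*Proof.* Appendix A.1 has the complete argument, which runs as follows. Sketches never underestimate, so (2) can fail only if the numerator or the denominator of (4) is inflated by a factor above $L(\tau)$. Suppose that one of these events has probability above $\delta/2$, and condition on it. Every sketch still has mean error at most $\tau$ (Lemma 1, Appendix B). By concavity, the logarithm of the inflation has mean at most $\log L(\tau)$, although it exceeds $\log L(\tau)$ throughout the event. ∎

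If $d\ge\log(2/\delta)$, then $(2/\delta)^{1/d}\le e$ and we may take $\tau=e/m$. This gives (3) with $\varepsilon_k=e/(p_km)$, and so proves Theorem 1 under a weaker condition on $d$.

### 5.2 Algorithm GMHash

This algorithm keeps a single row of each sketch and returns (4).

**Corollary 1.** *With probability at least $1-\delta$, the output of GMHash is $\tau$-accurate for $\tau=2/(\delta m)$.*

*Proof.* Set $d=1$ in Theorem 2. ∎

Thus (3) holds with $\varepsilon_k=2/(p_k\delta m)$. The error terms in [4, Theorem 2] are $K$ times larger.

### 5.3 Algorithm GMSketch

This algorithm runs $d$ independent copies of GMHash and returns the median of their outputs.

**Corollary 2.** *If $d\ge8\log(1/\delta)$, then with probability at least $1-\delta$ the output of GMSketch is $\tau$-accurate for $\tau=8/m$.*

*Proof.* As in [4], the median amplifies the success probability of a single copy from $3/4$ to $1-\delta$. Appendix A.2 gives the calculation. ∎

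The error terms in [4, Theorem 3] are again $K$ times larger. With the present analysis, the space bounds of GMSketch and GMFactorSketch have the same order.

## 6 Comparison with the Original Proof

The proof of Theorem 1 in [4] has four steps.

1. A lemma with two cases traces an additive error in a conditional probability to an additive error in its numerator or denominator.
2. The CM tail bound is imported from [3] and applied at tolerances scaled by the parent frequencies.
3. A union bound combines the resulting $2K-1$ events.
4. The additive bounds are multiplied, and their tolerances are chosen so that the product can be rewritten as a relative error.

Steps 1 and 4 disappear because we never estimate a conditional probability. We write $\hat P(x)/\bar P(x)$ as a ratio of two products that are both at least one, and each product controls one side of (2). This observation could be combined with steps 2 and 3 to give a short proof of Theorem 1. That proof would still rely on the tail bound and would keep the factor $K$ in the failure probability.

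Conditioning on failure replaces steps 2 and 3. A bound on conditional means is a deterministic statement, so it holds for all sketches at once and there are no failure probabilities to add over the variables. The work has not moved into Lemma 1, whose proof is no longer than the usual proof of the CM tail bound.

## 7 Conclusions

The guarantee of GMFactorSketch follows from the mean error of one row, the convexity of $u\mapsto u^d$, and the concavity of the logarithm. The argument never requires all factors to be accurate simultaneously, which is why the number of rows does not depend on the size of the network. Like [4], we treat a fixed point query. Marginal queries, and the best possible dependence of the space on $K$, are not addressed here.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 2

Write $L=L(\tau)$ and

$$
U=\prod_{k=1}^K\frac{\hat p_k}{p_k},\qquad V=\prod_{k=2}^K\frac{\hat q_k}{q_k}.
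$$

Then $\hat P(x)/\bar P(x)=U/V$. Since $U,V\ge1$, this ratio lies in $[1/V,\,U]$. It remains to show that each of the events $\{U>L\}$ and $\{V>L\}$ has probability at most $\delta/2$.

Suppose that $B=\{U>L\}$ has probability above $\delta/2$. Lemma 1 below gives $\mathbb E[\hat p_k\mid B]\le p_k+\tau$ for every $k$. By the definition of $B$ and Jensen's inequality,

$$
\log L\;<\;\mathbb E[\log U\mid B]\;\le\;\sum_{k=1}^K\log\frac{\mathbb E[\hat p_k\mid B]}{p_k}\;\le\;\sum_{k=1}^K\log\Big(1+\frac{\tau}{p_k}\Big)\;=\;\log L,
$$

a contradiction. For $B=\{V>L\}$, the same chain ends with $\sum_{k=2}^K\log(1+\tau/q_k)$, which is at most $\log L$ because $q_k\ge p_k$. ∎

### A.2 Proof of Corollary 2

By Corollary 1, each copy fails to be $(8/m)$-accurate with probability at most $1/4$. Let $F$ be the number of copies that fail. The median lies in the interval (2) unless $F\ge d/2$. By Markov's inequality and independence,

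$$
\Pr(F\ge d/2)\le3^{-d/2}\,\mathbb E[3^F]\le3^{-d/2}(3/2)^d=(3/4)^{d/2}\le e^{-d/8}\le\delta.\qquad∎
$$

## B Technical Lemma

**Lemma 1.** *Let $\hat f$ be the CM estimate of a frequency $f$. For any event $B$ of positive probability,*

$$
\mathbb E[\hat f-f\mid B]\le\frac{1}{m\Pr(B)^{1/d}}.
$$

*Proof.* In the notation of Section 2.1, the row errors

$$
Z_i=\hat f^{\,i}-f=\frac1n\sum_{t:\,z_t\ne z}\mathbf 1\{h^i(z_t)=h^i(z)\}
$$

are independent and nonnegative, with means at most $1/m$. Their minimum $Z=\hat f-f$ satisfies $Z^d\le Z_1\cdots Z_d$. Starting with Jensen's inequality, we get

$$
\Pr(B)\,\big(\mathbb E[Z\mid B]\big)^d\;\le\;\Pr(B)\,\mathbb E[Z^d\mid B]\;\le\;\mathbb E[Z^d]\;\le\;\prod_{i=1}^d\mathbb E[Z_i]\;\le\;m^{-d}.
$$

Divide by $\Pr(B)$ and take $d$-th roots. ∎
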